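\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Ot}{\tilde O}
\newcommand{\W}{\mathcal W}
\newcommand{\Pool}{\mathcal P}
\newcommand{\Sp}{\mathcal S}
\newcommand{\one}{\mathbf 1}

\title{Deterministic Fully Dynamic Approximate Effective Resistances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study all-pairs effective resistances in an undirected graph under edge insertions and deletions. For graphs with at most $m$ vertices and edges and polynomially bounded integer weights, and for $(\log m)^{-1/6}\le\epsilon\le1/2$, we give a \emph{deterministic} data structure that returns $(1\pm\epsilon)$-approximations with $m^{o(1)}$ \emph{worst-case} update and query time. The best published fully dynamic bound on $n$-vertex graphs, $n^{2/3+o(1)}$, is randomized and amortized, and assumes an oblivious adversary.

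We construct one family of walks that represents the Schur complement onto every terminal set the algorithm can reach. We then sparsify the represented graph with low recourse. The sparsifier is certified by expanders whose vertices are walks. These certificates are unaffected by new terminals, and a deletion damages only a small part of them.
\end{abstract}

\section{Introduction}

Effective resistances connect linear algebra with graph algorithms. They give the energies of electrical flows, the commute times of random walks, and the sampling probabilities of spectral sparsifiers. Maintaining them under edge updates is thus a basic test of whether spectral methods can be made dynamic.

Durfee, Gao, Goranci and Peng~\cite{DGGP18} obtained sublinear time on general unweighted multi-graphs: $\Ot(m^{4/5}\epsilon^{-4})$ per operation. This was improved in~\cite{DGGP19}, and then to $n^{2/3+o(1)}\epsilon^{-O(1)}$ on weighted $n$-vertex graphs by Chen, Goranci, Henzinger, Peng and Saranurak~\cite{CGHPS20}. Recently Goranci, Kyng, Probst Gutenberg, Zhao and Z\"ocklein~\cite{GKPZZ26} reached $n^{o(1)}$ for graphs undergoing only insertions. All of these bounds are randomized and amortized, and hold against an oblivious adversary. Whether such bounds can be made deterministic or worst-case was asked in~\cite{DGGP18}.

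\paragraph{Our result.}
We obtain both properties, with subpolynomial time and with deletions, provided $\epsilon$ is not too small. The range of $\epsilon$ includes every small constant.

\begin{theorem}\label{thm:main}
Let $G$ be an undirected multi-graph that always has at most $m$ vertices and edges, with integer weights (conductances) in $[1,m^{O(1)}]$. Let $(\log m)^{-1/6}\le\epsilon\le1/2$. There is a deterministic data structure that, after $m^{1+o(1)}$ preprocessing, supports each of the following in $m^{o(1)}$ worst-case time:
\begin{itemize}
\item \textsc{Insert}$(u,v,w)$: add an edge of weight $w$ between $u$ and $v$.
\item \textsc{Delete}$(e)$: remove the edge $e$.
\item \textsc{EffectiveResistance}$(s,t)$: return the current $s$--$t$ effective resistance up to a factor $1\pm\epsilon$, or $\infty$ if $s$ and $t$ are disconnected.
\end{itemize}
More generally, given a vertex set $S$, it returns in time $|S|m^{o(1)}$ a graph whose Schur complement onto $S$ is a $(1\pm\epsilon)$-spectral approximation to that of $G$.
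\end{theorem}

As the algorithm is deterministic, the updates may depend on its answers and on its memory. The cited results allow smaller $\epsilon$ than we do, and we claim no improvement for $\epsilon<(\log m)^{-1/6}$.

\subsection{Related Works}

\paragraph{Dynamic effective resistances.}
Representing a Schur complement by walks that are cut at new terminals is the idea of~\cite{DGGP18,DGGP19}. Hierarchies of such complements are from~\cite{CGHPS20}. The closest work is~\cite{GKPZZ26}. It identifies recourse as the obstacle to a deep hierarchy, and removes this obstacle for insertions by adding auxiliary terminals. Our \emph{hubs} serve the same purpose. Their terminals are chosen randomly using leverage scores, and their sampling needs resistances not to increase. Our hubs are chosen greedily, and we use no leverage scores.

Other randomized structures with polynomial update time give worst-case bounds for a fixed pair~\cite{BBG20} or tolerate adaptive adversaries~\cite{BKM22}. Fast fully dynamic structures are known when the graph stays an expander~\cite{PSYZ26}.

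\paragraph{Derandomization and expanders.}
Our walks use derandomized squaring~\cite{RV05}, with its spectral analysis from~\cite{MRSV17}, and the squaring approach to Schur complements from~\cite{KLPSS16}. Lemma~\ref{lem:scales} is modeled on IMS localization for Schr\"odinger operators. Attaching clusters to centers resembles the expander hierarchy of~\cite{GRST21}, and the potential in Lemma~\ref{lem:cluster} is from the cut-matching game of~\cite{KKOV07}. The passage from batches to worst-case time follows~\cite{NSW17}. Deterministic sparsification in almost-linear time is known for dense graphs~\cite{LV26}. We need an additive form for sparse graphs, which we prove by repeated Cauchy--Schwarz in the style of Gowers norms.

\paragraph{Organization.}
Section~\ref{sec:prelim} lists notation and cited tools. Section~\ref{sec:overview} states our two components and derives Theorem~\ref{thm:main}. Section~\ref{sec:walks} constructs the walks, and Section~\ref{sec:dynamic} maintains their sparsifier. Appendix~\ref{sec:sample} contains the deterministic sampling routine.

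\section{Preliminaries}\label{sec:prelim}

We assume $m$ is large, and $\Ot$ hides factors $\log^{O(1)}m$. We fix
\[
L=\lceil\log^{1/5}m\rceil,\qquad k=\lceil m^{1/L}\rceil,\qquad \gamma=2^L,\qquad \Lambda=2^{\lceil\log^{7/10}m\rceil},\qquad \eta=r^{-2}.
\]
Here $r$ is the least power of two for which $\eta\le c_0\epsilon/L$, with $c_0$ a small constant. Thus $r=O(\log^{11/60}m)$. The number $\gamma$ exceeds every fixed power of $\log m$. Moreover
\begin{equation}\label{eq:param}
\Lambda^{O(L)}=m^{o(1)},\qquad k^{O(r\log\log m)}=2^{O(\log^{59/60}m\,\log\log m)}=m^{o(1)}.
\end{equation}
The graphs in our hierarchy have at most $m^2$ edges, and their weights are dyadic rationals with $O(\log^3m)$ bits.

\paragraph{Schur complements.}
We identify a graph with its energy $G(x)=\sum_{e=uv}w_e(x_u-x_v)^2$. The Schur complement $\SC(G,T)$ maps $x\in\mathbb R^T$ to the least energy of an extension of $x$. The $s$--$t$ effective resistance is the reciprocal of $\SC(G,\{s,t\})(1,0)$. We write $A\approx_\eta B$ if $(1-\eta)B(x)\le A(x)\le(1+\eta)B(x)$ for all $x$. Taking Schur complements is transitive and preserves this relation. Let $E[T]$ be the set of edges with both endpoints in $T$. Adding or removing such an edge commutes with $\SC(\cdot,T)$.

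For a walk $\omega$, let $\osc_x(\omega)$ be the maximum of $x$ on $\omega$ minus its minimum.

\paragraph{Expanders.}
A $\phi$-expander is a single vertex or a connected unweighted graph of conductance at least $\phi$. By Cheeger's inequality it satisfies
\begin{equation}\label{eq:cheeger}
\min_c\sum_v(y_v-c)^2\le2\phi^{-2}\sum_{uv}(y_u-y_v)^2 .
\end{equation}

\begin{lemma}[{\cite[Corollary 7.7]{CGLNPS20}}]\label{lem:decomp}
Given a graph with $\mu$ edges, $\theta\in(0,1]$ and $1\le a\le O(\log\mu)$, one can deterministically partition its vertices into sets inducing $\Omega(\theta/(\log\mu)^{O(a^2)})$-expanders, with $O(\theta\mu)$ edges between sets, in time $\mu^{1+O(1/a)+o(1)}(\log\mu)^{O(a^2)}$.
\end{lemma}
We take $1/\theta=\Ot(1)$ and $a=\min(\log\log m,1+\log\mu)$. This gives conductance at least $1/\gamma$ in time $\mu m^{o(1)}$.

\begin{lemma}[{\cite[Theorem 1.3]{SW19}}]\label{lem:prune}
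Suppose $i\le\phi\mu/10$ edges are deleted from a $\phi$-expander with $\mu$ edges, given by adjacency lists. In deterministic time $O(i\phi^{-2}\log\mu)$ one can find a vertex set of volume at most $8i/\phi$ whose removal leaves a $\phi/6$-expander, up to isolated vertices.
\end{lemma}

We also use the explicit $8$-regular graphs on $\mathbb Z_a^2$ whose nontrivial eigenvalues have absolute value at most $5\sqrt2$~\cite[Section 8]{HLW06}.

\section{Overview and Data Structure}\label{sec:overview}

We keep a chain of graphs, each a vertex sparsifier of the previous one and roughly $k$ times smaller. A link in the chain may spend any $m^{o(1)}$ time per change. Its \emph{recourse}, the number of changes that it passes on, is multiplied along the chain, so we keep it down to $\Lambda^{O(1)}$.

Our first component replaces random walks. Let $\W$ be a family of weighted walks and $T$ a vertex set. A \emph{piece} is a subwalk with at least two edges between consecutive visits to $T$. The graph $\W_T$ has one edge for each piece, joining its endpoints and carrying the weight of its walk.

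\begin{theorem}\label{thm:walks}
There is $K=m^{o(1)}$ with the following property. Given an $n$-vertex graph $G$ of maximum degree $3$, one can deterministically compute in time $Kn$ a family $\W$, a set $T_0$ of $\Ot(n/k)$ vertices, and sets $\cl(v)\ni v$ of size $\Ot(1)$ with $\cl(u)\subseteq\cl(v)$ for $u\in\cl(v)$. Call $T\supseteq T_0$ \emph{closed} if it contains $\cl(v)$ for all $v\in T$. Then $T_0$ is closed, and:
\begin{enumerate}
\item The weights in $\W$ are powers of two and take $\Ot(1)$ values. Each walk has length at most $K$, and the total length is at most $Kn$. Each vertex outside $T_0$ is visited at most $K$ times.
\item For every closed $T$, each walk meeting $T$ starts and ends in $T$, and $\W_T\approx_{O(\eta)}\SC(G-E[T],T)$.
\item For every edge set $F$, every collection of subwalks that avoid $F$ and share no step, and every $x$, we have $\sum_\omega w_\omega\osc_x(\omega)^2\le\Ot(1)\,(G-F)(x)$.
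\end{enumerate}
\end{theorem}

The graph $\W_T$ has few vertices but many edges. The natural way to sparsify it is to split it into expanders and sample each one. This has two defects. First, many sampled pieces may pass through one vertex, so that one update changes all of them. Extra terminals can relieve such vertices, but they move edges and so damage the expanders, which calls for yet more terminals. Second, the pieces changed by a new terminal may end at many different old terminals, and then cannot be sparsified among themselves.

For the first defect we use expanders whose \emph{vertices are pieces}, with adjacent pieces intersecting in $G$. Part 3 of Theorem~\ref{thm:walks} turns such an expander into a bound on the variance of any potential, and this bound stays true when terminals are added. For the second defect we give each expander a new vertex, its center, and move the old endpoints of changed pieces there. The changed pieces then have few distinct endpoints. Hence they need few extra terminals, and the process stops quickly. This gives our second component.

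\begin{lemma}\label{lem:dynamic}
There is a deterministic data structure \textsc{DynamicSC} that maintains a graph $H$ from a graph $G$, with the following guarantees for some $\Gamma=\Lambda^{O(1)}$.
\begin{enumerate}
\item Initialization on $n$ edges takes time $nm^{o(1)}$ and produces at most $\Gamma(n/k+1)$ edges.
\item It accepts up to $L+1$ batches of edge insertions, edge deletions and terminal requests. A batch of size $b$ takes time $bm^{o(1)}$ and inserts or deletes at most $\Gamma b$ edges of $H$.
\item The set $S$ of requested terminals satisfies $\SC(H,S)\approx_{O(\eta)}\SC(G,S)$.
\end{enumerate}
Batches may introduce new vertices. The weights of $H$ have $O(\log^2m)$ more bits than those of $G$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau_i=k^{L-i}$ for $0\le i\le L$. For each multiple $t$ of $\tau_i$ we build a state $Q_i(t)$. It consists of instances $\mathcal D_0,\dots,\mathcal D_i$ of \textsc{DynamicSC}, where $\mathcal D_j$ has input $G_j$ and output $G_{j+1}$, and $G_0$ is the graph after $t$ updates.

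The state $Q_0(t)$ is initialized from scratch. For $i\ge1$, start from $Q_{i-1}(t')$, where $t'=\max(0,\lfloor t/\tau_{i-1}\rfloor-1)\,\tau_{i-1}$. Give the net effect of the updates in $(t',t]$ to $\mathcal D_0$ as one batch, of size less than $2\tau_{i-1}$. Give the resulting changes to $\mathcal D_1$ as one batch, and so on through $\mathcal D_{i-1}$. Then initialize $\mathcal D_i$ on $G_i$.

The size $s_i$ of $G_i$ at this moment obeys $s_0\le m$ and $s_i\le\Gamma(s_{i-1}/k+1)+2\Gamma^i\tau_{i-1}$. Hence $s_i\le(4\Gamma)^ik\tau_i$. By~\eqref{eq:param}, building $Q_i(t)$ takes time $\tau_im^{o(1)}$. We spread this work over updates $t,\dots,t+\tau_i-1$, and build the states $Q_i(0)$ in preprocessing. Then $Q_{i-1}(t')$ is ready when it is needed, and $Q_L(t)$ is ready at the end of update $t$.

States are never copied. Each stores the memory cells that it writes in a search tree, and reads other cells from its ancestors. This costs a factor $\Ot(1)$. The input of $Q_0(t)$ is assembled from the previous such input and a log of updates.

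To answer a query $S$, make a temporary descendant of $Q_L(t)$. For $j=0,\dots,L$, give $\mathcal D_j$ one batch containing the requests $S$ and the changes to $G_j$. No instance has now seen more than $L+1$ batches. This takes time $|S|m^{o(1)}$, which also bounds the size of $G_{L+1}$. The $L+1$ errors compose to $\SC(G_{L+1},S)\approx_{\epsilon/2}\SC(G,S)$. For $S=\{s,t\}$ we finish by exact Gaussian elimination on $G_{L+1}$.
\end{proof}

\paragraph{Future directions.}
The main restriction on $\epsilon$ comes from Lemma~\ref{lem:scales}, and it would be useful to reach every inverse polylogarithmic accuracy. Polylogarithmic update time, also asked for in~\cite{DGGP18}, is not achieved here.

\section{Properties of Derandomized Walks}\label{sec:walks}

We prove Theorem~\ref{thm:walks}. We first treat graphs in which short walks suffice, and then split a general weighted graph into such graphs. The walks are built by repeatedly joining shorter walks according to the following coupling.

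\begin{lemma}\label{lem:couple}
Given weights $w_1,\dots,w_s>0$ and $\lambda\in(0,1/2)$, one can compute with $s\lambda^{-O(1)}$ operations a symmetric nonnegative matrix $A$, with row sums $w_\alpha$ and $s\lambda^{-O(1)}$ nonzeros, such that for all $z$,
\[
\tfrac12\sum_{\alpha,\alpha'}A_{\alpha\alpha'}(z_\alpha-z_{\alpha'})^2=(1\pm2\lambda)\min_y\sum_\alpha w_\alpha(z_\alpha-y)^2 .
\]
\end{lemma}
\begin{proof}
Let $s'\in[s/\lambda,4s/\lambda]$ be a power of four. Partition $[0,s')$ into intervals proportional to the weights. On its $s'$ unit cells place a power of the explicit expander, with degree $\lambda^{-O(1)}$ and normalized nontrivial eigenvalues in $[-\lambda,\lambda]$. Pick a uniform directed edge $(a,b)$ and a uniform $\xi\in[0,1)$. Let $A_{\alpha\alpha'}$ be the total weight times the probability that $a+\xi$ and $b+\xi$ lie in intervals $\alpha$ and $\alpha'$. An expander edge contributes at most as many nonzeros as there are interval fragments in its two cells. There are at most $s+s'$ fragments, which gives the sparsity.

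Shift $z$ to have weighted mean zero, and view it as a function on $[0,s')$. Write it as its cell averages plus a remainder. The coupling preserves this orthogonal decomposition. Its quadratic form on the first part is at most $\lambda$ times the squared norm, in absolute value. The remainder is supported on at most $\lambda s'$ cells, so for it the factor is at most $2\lambda$. Thus $|z^TAz|\le2\lambda\sum_\alpha w_\alpha z_\alpha^2$, as required.
\end{proof}

\begin{lemma}\label{lem:square}
Suppose each vertex $v$ of $G=(V,E,w)$ has a path $\pi(v)$, its \emph{route}, of length at most $3k$ to a \emph{root}. Suppose that for some $Q=k^{O(r)}$ and all $z\in\mathbb R^E$,
\begin{equation}\label{eq:route}
\sum_v\deg(v)\,|\pi(v)|\sum_{e\in\pi(v)}z_e^2\le Q\sum_ew_ez_e^2,
\end{equation}
where $\deg$ is the weighted degree. Then in time $|E|m^{o(1)}$ one can compute a family $\W$ of root-to-root walks of length $m^{o(1)}$ that satisfies Part 3 of Theorem~\ref{thm:walks}. Moreover $\W_T\approx_{O(\eta)}\SC(G-E[T],T)$ whenever $T$ contains all roots of every component that it meets.
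\end{lemma}
\begin{proof}
Let $h=\lceil\log_2(Q/\eta^2)\rceil$ and $\lambda=\eta/h$. Let $\W^0$ consist of the edges of $G$. To form $\W^{i+1}$, apply Lemma~\ref{lem:couple} at each vertex $v$ to the ends of walks of $\W^i$ that lie at $v$. For each ordered pair of ends with $A_{\alpha\alpha'}>0$, join the two walks at $v$ with weight $A_{\alpha\alpha'}/4$.

A walk of weight $w$ is joined through each of its ends with total weight $w/2$. So its copies in any later family have total weight $w$, and the ends of $\W^h$ at $v$ weigh $2^{-h}\deg(v)$. We obtain $\W$ from $\W^h$ by extending both ends of every walk along their routes. There are $\lambda^{-O(h)}|E|$ walks, so~\eqref{eq:param} bounds the size and time. The weights remain dyadic and gain $O(h\log m)=O(\log^2m)$ bits.

\emph{Schur complements.} Components that miss $T$ contribute nothing, so we ignore them. Cut the walks of $\W^i$ at all visits to $T$. Let $H_i$ have an edge for each resulting part, including the first and last parts but omitting single edges of $E[T]$. Then $H_0=G-E[T]$. For $x,y\in\mathbb R^V$ that agree on $T$, put
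\[
B(x,y)=\tfrac12\sum_{uv\in H_i}w_{uv}\big[(x_u-y_v)^2+(y_u-x_v)^2\big].
\]
We have $B(x,x)=H_i(x)$, and $B(x,y)\ge H_i((x+y)/2)$ by convexity. So minimizing $B$ with the values on $T$ fixed gives $\SC(H_i,T)$.

For an end $\alpha$ at $v\notin T$, let $z_\alpha$ be the value of $x$ at the other endpoint of the part containing $\alpha$. Then
\[
B(x,y)=R(x)+\sum_{v\notin T}\tfrac12\sum_\alpha w_\alpha(z_\alpha-y_v)^2,\qquad
H_{i+1}(x)=R(x)+\sum_{v\notin T}\tfrac14\sum_{\alpha,\alpha'}A_{\alpha\alpha'}(z_\alpha-z_{\alpha'})^2,
\]
where $R(x)$ is the energy of the copies of parts that are not lengthened by a join. Hence $H_{i+1}(x)=(1\pm2\lambda)\min_yB(x,y)$. After $h$ steps, $\SC(H_h,T)\approx_{O(\eta)}\SC(H_0,T)$ and $H_h(x)\le(1+O(\eta))H_0(x)$.

Fix values on $T$, and let $x$ be an extension minimizing $H_0$. Let $x'_v$ be the value of $x$ at the first terminal on $\pi(v)$. Then $\W_T(x)$ equals $H_h(x')$ plus the energy of the pieces lying inside routes. Apply Cauchy--Schwarz along the routes, and then~\eqref{eq:route} with $z_e=0$ on $E[T]$. This bounds both that extra energy and $H_h(x'-x)$ by $2\cdot2^{-h}QH_0(x)\le2\eta^2H_0(x)$. The triangle inequality for $\sqrt{H_h}$ gives $\W_T(x)\le(1+O(\eta))H_0(x)$. Conversely, $\W_T(x)\ge H_h(x')\ge\SC(H_h,T)(x)$.

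\emph{Oscillations.} Let $\mathcal E_i$ be the sum of $w_\omega(x_{\rm start}-x_{\rm end})^2$ over walks of $\W^i$ that avoid $F$. For an end $\alpha$ at $v$, let $z_\alpha$ be the value at the opposite end if the walk avoids $F$, and $x_v$ otherwise. Lemma~\ref{lem:couple} with $y=x_v$ gives $\mathcal E_{i+1}\le(1+2\lambda)\mathcal E_i$. So $\mathcal E_i\le2(G-F)(x)$ for all $i$.

In each given subwalk, take the stretch between a maximum and a minimum of $x$. It consists of at most two parts of routes and $O(h)$ dyadic blocks, each a copy of a walk in some $\W^i$. No block is used twice. By Cauchy--Schwarz and~\eqref{eq:route}, the sum in Part 3 is at most $O(h)\big(\sum_i\mathcal E_i+(G-F)(x)\big)$.
\end{proof}

Condition~\eqref{eq:route} can fail when a small set of heavy edges is surrounded by light ones. Let $G$ have maximum degree $3$, and let $G_{\ge\theta}$ consist of its edges of weight at least $\theta$. Let $\beta(v)$ be the largest $\theta$ for which the component of $v$ in $G_{\ge\theta}$ has at least $k$ vertices. If there is none, let $\beta(v)$ be the least weight in $G$.

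Call $e=uv$ \emph{trapped} if $w_e>\min(\beta(u),\beta(v))$. The definition of $\beta$ then forces $\beta(u)=\beta(v)$. The components formed by trapped edges are \emph{traps}. Each has fewer than $k$ vertices and a single value of $\beta$.

Let $M=k^3$. The \emph{height} $t(e)$ is $\log_M(w_e/\beta)$ if $e$ is trapped, and $0$ otherwise. For $j\ge0$ let $\psi_j(t)=\cos^2\big(\frac\pi2(t/r-j)\big)$ if $|t-jr|<r$, and $\psi_j(t)=0$ otherwise. These functions sum to $1$ for $t\ge0$. Let $G^j$ consist of the edges with $t(e)>(j-1)r$, with weights
\[
g_j(e)=\big(\psi_j(t(e))+\eta\big)\,w_e\,\min\big(1,M^{(j+1)r+1-t(e)}\big),
\]
rounded up by a factor of at most $1+\eta$ to dyadic rationals. Only $\Ot(1)$ of these graphs are nonempty.

\begin{lemma}\label{lem:scales}
We have $\sum_jg_j(e)\le(1+O(\eta))w_e$. For every edge set $E'$ and every $T$,
\[
\sum_j\SC(G^j-E',T)\approx_{O(\eta)}\SC(G-E',T).
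\]
\end{lemma}
\begin{proof}
Among the graphs containing $e$, the minimum in $g_j(e)$ equals $1$ for at most three, and decays geometrically over the others. This proves the first claim and the upper bound.

For the lower bound, fix values on $T$. Let $x$ be a minimizing extension in $G-E'$, with energy $\mathcal E$. Its electrical flow $f$ is acyclic, so it decomposes into paths $P$ between terminals, with amounts $f_P\ge0$. Let $t(P)$ be the least height on $P$. Let $f^j$ send $\psi_j(t(P))f_P$ along each $P$. This flow is supported on $G^j-E'$.

Let $y^j$ be arbitrary extensions, and let $\nabla_e$ denote the potential drop along $e$. Then $\sum_{j,e}f^j_e\nabla_ey^j=\mathcal E$, since the drop along a path depends only on its endpoints. Also $g_j(e)(\nabla_ey^j)^2\ge2f^j_e\nabla_ey^j-(f^j_e)^2/g_j(e)$. It therefore suffices to prove
\begin{equation}\label{eq:flow}
\sum_{j,e}(f^j_e)^2/g_j(e)\le(1+O(\eta))\mathcal E .
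\end{equation}
Split $f^j_e$ into a \emph{near} part, from paths with $t(P)\ge t(e)-1$, and a \emph{far} part.

For a near path put $a_j=\psi_j(t(P))$ and $b_j=\psi_j(t(e))+\eta$. If $a_j>0$ then $g_j(e)\ge b_jw_e$. The function $\sqrt{\psi_j}$ is $2\sqrt\eta$-Lipschitz, so $(a_j-b_j)^2=O(\eta b_j)$. Sum the identity $a_j^2/b_j=2a_j-b_j+(a_j-b_j)^2/b_j$ over the $O(1)$ indices where $\psi_j(t(P))$ or $\psi_j(t(e))$ is nonzero. This gives $\sum_ja_j^2/b_j\le1+O(\eta)$. By Cauchy--Schwarz over the paths, the near parts on $e$ have total energy at most $(1+O(\eta))f_e^2/w_e$.

Now suppose the far part of $f^j_e$ is nonzero. Let $t^*=\min(t(e)-1,(j+1)r)>0$ and $\theta=\beta M^{t^*}$. Then $g_j(e)\ge\eta M\theta$. The component of $e$ in $G_{\ge\theta}$ lies in the trap of $e$. Every contributing path has $t(P)<t^*$, so it uses one of the at most $3k$ edges $e'$ of weight below $\theta$ incident to that component. The far part therefore has energy at most $\frac{3k}{\eta M}\sum_{e'}f_{e'}^2/w_{e'}$. An edge $e'$ touches at most two traps, so it is charged by $\Ot(k)$ pairs $(j,e)$. All far parts together have energy at most $\Ot(k^2/(\eta M))\mathcal E\le\eta^2\mathcal E$. The triangle inequality gives~\eqref{eq:flow}.
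\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walks}]
We find routes in each $G^j$. Call a component of $G^j$ \emph{small} if it has fewer than $k$ vertices. For $j\ge1$ all components are small. In a small component, use a spanning tree rooted at the lowest-numbered vertex. The weights in such a component are within a factor $O(M^{2r+1}/\eta)$ of each other.

For the other components of $G^0$, scan the edges by decreasing $w_e$. Accept an edge if it joins two trees of which at least one has fewer than $k$ vertices. When a tree first reaches $k$ vertices, give it a root, which it keeps. Once all weights at least $\beta(v)$ are scanned, the tree of $v$ has a root: otherwise it would span the component of $v$ in $G_{\ge\beta(v)}$. So the path from $v$ to its root lies in that component, and its edges have $g_0\ge\eta\beta(v)$. The weighted degree of $v$ in $G^0$ is $O(M^{r+1}\beta(v))$. Finally, working bottom-up, detach every remaining subtree with at least $k$ vertices and make its top a root. This leaves $O(n/k)$ trees, each with at most $3k$ vertices.

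In both cases an edge lies on at most $3k$ routes, so~\eqref{eq:route} holds with $Q=k^{O(r)}$. Let $\W$ be the union of the families from Lemma~\ref{lem:square}. Split each walk into copies according to the binary expansion of its weight. The total length is $K_0n$, with $K_0=m^{o(1)}$.

Let $\cl(v)$ contain $v$ and the roots of the small components containing $v$. These components are nested and are rooted at their lowest vertices, so $\cl(u)\subseteq\cl(v)$ for $u\in\cl(v)$. Let $T_0$ be the closure of the $O(n/k)$ other roots and of the vertices visited more than $K_0k$ times. Part 1 follows. Parts 2 and 3 follow by summing Lemma~\ref{lem:square} over $j$ and applying Lemma~\ref{lem:scales}.
\end{proof}

\section{Dynamic Schur Complement}\label{sec:dynamic}

We now prove Lemma~\ref{lem:dynamic}, starting with two reductions. To insert an edge, we make its endpoints terminals and copy it into $H$. If it is deleted later, we remove the copy. Next, we replace each initial vertex by a path with one vertex per incident edge, and identify it with the first vertex of this path. Path edges get weight $nW/\eta^2$, where $W$ is the total initial weight. By Cauchy--Schwarz, moving all edge ends to first vertices changes the square root of their energy by $O(\eta)$ times that of the path edges. So Schur complements change by a factor $1\pm O(\eta)$, whichever original edges are deleted.

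It remains to handle a fixed $n$-vertex graph $G$ of maximum degree $3$, a growing closed set $T$, and a growing set $F\subseteq E[T]$ of deleted edges. We take $\W$ from Theorem~\ref{thm:walks} and maintain $\SC(H,T)\approx_{O(\eta)}\SC(G-F,T)$.

We use three static routines. Their inputs have size at most $m^3$, and each runs in $m^{o(1)}$ times the size of its input.

\begin{lemma}\label{lem:hub}
Given $p$ vertex sequences and $\tau\ge1$, one can find $O(p\tau^{-1}\log m)$ vertices, called \emph{hubs}, with the following property. When each sequence is truncated just before its first hub, every vertex lies in at most $\tau$ sequences.
\end{lemma}
\begin{proof}
We work in phases. Call a vertex heavy if it lies in more than $\tau$ truncated sequences, and let $\Phi$ count the pairs of a sequence and a heavy vertex in it. List the distinct heavy vertices of each sequence by first occurrence, and call the first half, rounded up, its front. While some vertex is in the fronts of at least $\tau/4$ unmarked sequences, make it a hub and mark them. This adds at most $4p/\tau$ hubs. The sequences left unmarked contribute at most $\tau/2$ times the number of heavy vertices, hence at most $\Phi/2$. Marked sequences lose at least half their contribution. So each phase reduces $\Phi$ by a quarter.
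\end{proof}

\begin{lemma}\label{lem:cluster}
A collection $\Pool$ of vertex sets can be partitioned into \emph{clusters}, with all but $|\Pool|/12$ of the sets declared \emph{regular}, so that:
\begin{enumerate}
\item Each cluster carries a $1/\gamma$-expander of maximum degree $O(\log m)$, whose vertices are its sets and whose edges join intersecting sets.
\item Regular sets in different clusters are disjoint.
\end{enumerate}
\end{lemma}
\begin{proof}
Keep a list of matchings on $\Pool$, initially empty. Apply Lemma~\ref{lem:decomp} to their union, so that at most $|\Pool|/200$ matching edges join different clusters. Then find a maximal matching among intersecting sets in different clusters, by scanning the sets through each vertex. If it has fewer than $|\Pool|/24$ pairs, declare the unmatched sets regular and stop. Otherwise append it to the list and repeat.

To bound the number of repetitions, give each set a probability distribution on $\Pool$, initially concentrated on itself. Each matching in turn averages the distributions of its pairs. Consider the total mass that sets place outside their current clusters. Only a matching edge between clusters can raise it, and by at most $1$. So all but $|\Pool|/50$ sets place mass at least $3/4$ in their own cluster. Hence $\Omega(|\Pool|)$ pairs of the new matching are at total variation distance at least $1/2$. By Pinsker's inequality, averaging raises the total entropy by $\Omega(|\Pool|)$. This can happen only $O(\log m)$ times.
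\end{proof}

\begin{lemma}\label{lem:sample}
Let $\delta=\gamma^{-O(1)}$, and let $A$ be the adjacency matrix of a loopless unweighted multi-graph of maximum degree at most $2d$. One can deterministically find a subgraph of maximum degree at most $\Lambda$, and a power of two by which to weight it, whose adjacency matrix $\tilde A$ satisfies $\|\tilde A-A\|\le\delta d$ and $\|(\tilde A-A)\one\|_\infty\le\delta d$.
\end{lemma}
This is proved in Appendix~\ref{sec:sample}.

\subsection{Strands and Layers}

Set $\sigma=\gamma^{-c-1}$ and $\delta=\gamma^{-c-2}$, where $c$ is the integer constant from Lemma~\ref{lem:cert}. The graph $H$ contains extra vertices called \emph{centers}. A \emph{spoke} is an edge from an older vertex, its \emph{base}, to a center.

A \emph{strand} consists of a \emph{body}, which is a subwalk of a walk in $\W$, and a possibly empty path of spokes at each of its two ends, called a \emph{tail}. It has the weight of that walk. The outermost vertex at an end is its \emph{tip}. A vertex is \emph{interior} to the strand if it occurs in the body other than in the first or last position. Whenever cutting produces a body with only one edge, we discard that strand. Its edge will belong to $E[T]$.

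Strands are stored in \emph{layers}. A layer has a weight $w$, shared by its strands, and a \emph{level} $d$, which is a power of two. Its \emph{members} are strands that are fixed when the layer is created. Some members are \emph{active}, meaning that the layer currently accounts for their energy. Inactive members are kept because they still certify expansion. In a layer of level $1$, the members have no tails and all start active. A layer of level $d>1$ is created from a pool $\Pool$ of strands as follows.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\textsc{Extract}$(\Pool,d)$
\begin{enumerate}
\item The members are copies of the strands in $\Pool$, trimmed as follows. Go through their spokes from oldest to newest. If at least $2d$ ends still use a spoke, cut these tails back to its base.
\item Apply Lemma~\ref{lem:cluster} to the vertex sets of the members, including tails. Give each cluster a new center. Its \emph{core} is initially its whole expander.
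\item For each vertex that is the tip of at least $d$ ends of regular members, divide these ends into \emph{ports} of size in $[d,2d)$. They all belong to one cluster. Give each port a spoke from that vertex to the cluster's center.
\item Members with both ends in ports become active, and their originals leave $\Pool$. They form a graph on the ports. Let $A$ be its adjacency matrix without loops, and compute the sample $\tilde A$ by Lemma~\ref{lem:sample}.
\end{enumerate}
\end{minipage}}\end{center}

\begin{lemma}\label{lem:half}
If $\Pool$ has at most $N$ distinct tips and $|\Pool|\ge4Nd$, then \textsc{Extract} removes at least half of $\Pool$.
\end{lemma}
\begin{proof}
We count the regular ends outside ports. Fewer than $Nd$ lie at original tips. Any other tip has at least $2d$ ends, so if it has no port, most of its ends are irregular. Such tips account for at most $|\Pool|/6$ regular ends. Thus at most $|\Pool|/12+|\Pool|/6+Nd\le|\Pool|/2$ strands stay in $\Pool$.
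\end{proof}

Ports and spokes take the weight $w$ and level $d$ of their layer. A port and its spoke are \emph{live} until they die together, as described below. A port may also be \emph{evicted}, which removes its sample edges but does not affect its spoke. The graph $H$ consists of:
\begin{itemize}
\item the edges $E[T]\setminus F$;
\item an edge of weight $w$ for each active strand of level $1$;
\item each live spoke, with weight $\sigma wd$;
\item each sample edge between non-evicted ports, placed between their bases and scaled by $w$.
\end{itemize}
We keep reverse pointers from vertices, edges, spokes and ports to the active members and the core members containing them.

\subsection{Deletions}

A batch begins by going through the layers of level $d>1$ from oldest to newest. From each core we remove the members that contain a deleted edge or a dead spoke, by deleting their expander edges. We then prune the core by Lemma~\ref{lem:prune} and drop the members that became isolated. If there are too many deletions for that lemma, we drop the whole core. A port dies if more than $d/(2L+2)$ of its ends leave the core in this batch.

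There are at most $L+1$ batches. So every nonempty core remains a $\gamma^{-O(1)}$-expander, and every live port keeps at least $d/2$ ends in the core. Removing $i$ members makes at most $\gamma^{O(1)}i$ members leave the cores.

\subsection{Terminal Additions}

The batch continues in \emph{rounds}, each adding a set $U$ of new terminals. In the first round, $U$ consists of the non-terminals in the closure of the requests and of the endpoints of deleted edges. In a later round, it consists of the non-terminals in the closure of the previous round's hubs. We stop after a round that creates no hubs. Initialization is the same process, started with $U=T_0$.

The \emph{size} of a round is $u=|U|+z$. Here $z$ counts the spokes that have just died, so $z=0$ except in the first round of a batch. In the first round of initialization we instead put $u=|T_0|+\lceil n/k\rceil$. Let $J=\Ot(1)$ be the bound on the total number of layers given by Lemma~\ref{lem:rounds}. Put $N=4Ju$, and let $d_{\max}$ be the least power of two above $kK$.

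\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\textsc{Round}$(U)$
\begin{enumerate}
\item Add $U$ to $T$. An active strand is \emph{hit} if a vertex of $U$ is interior to it, if it contains a dead spoke, or if it has an end in a dead port.
\item In each layer of level $d>1$, let $Z$ be the set of non-evicted ports that are dead or hold at least $\delta d$ ends of hit strands. While $Z\neq\emptyset$, evict $Z$ and replace it by the set of non-evicted ports $p$ with $|((\tilde A-A)\one_Z)_p|>2\delta d$.
\item Deactivate every strand that is hit or has an end in an evicted port, and \emph{release} a copy of it. At each end of the copy, if the tail has a dead spoke, cut it back to the base of the first one. Otherwise, if the end has a live port, append the spoke of that port.
\item Cut the bodies of released strands at $U$. The first and last parts, or the whole strand if it is uncut, keep their tails. They are \emph{inherited}, with \emph{cap} $\max(1,\delta d)$, where $d$ is the level of the old layer. The other parts are \emph{fresh}. Also cut at $U$ the strands deferred by the previous round and the walks that meet $T$ for the first time. All their parts are fresh.
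\item For each weight, let $\Pool$ be the fresh strands of that weight. For $d=d_{\max},d_{\max}/2,\dots,1$:
\begin{enumerate}
\item Apply Lemma~\ref{lem:hub} with $\tau=\Lambda d$ to the interiors of the strands in $\Pool$, read in both directions. Cut each strand at its first and last interior visit to these hubs. Keep the outer parts in $\Pool$, and \emph{defer} the middle part.
\item Add to $\Pool$ the inherited strands of this weight with cap $d$.
\item If $d>1$, call \textsc{Extract}$(\Pool,d)$ while $|\Pool|\ge4Nd$. If $d=1$, remove all tails and make $\Pool$ a layer.
\end{enumerate}
\end{enumerate}
\end{minipage}}\end{center}

The following invariants hold by construction.
\begin{enumerate}
\item[(I1)] After a round, all non-evicted ports are live. An active strand has only live spokes. Above level $1$, its ends lie in non-evicted ports of one cluster.
\item[(I2)] In a layer of level $d$, each spoke is used by fewer than $2d$ ends of members. Every spoke so used comes from an earlier round, and from a layer of the same weight and of level at least $d/\delta$.
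\item[(I3)] The bodies of the members of one layer share no step. After a batch, the bodies of all active strands are exactly the pieces for $T$.
\end{enumerate}
For (I2), a strand gets new spokes only when it is released, and it then enters only layers at or below its cap. For (I3), every hub becomes a terminal in the next round, and that round cuts every current strand through it.

\subsection{Worst-Case Analysis}

\begin{lemma}\label{lem:rounds}
Within initialization or a batch, a round of size $u$ is followed by a round of size at most $u/\sqrt\Lambda$. In total there are at most $D=O(\log^{1/2}m)$ rounds and $J=\Ot(1)$ layers.
\end{lemma}
\begin{proof}
Let $D$ be a large constant times $L\log m/\log\Lambda$. Let $J$ allow $O(\log m)$ layers for each weight, each level, and each of $D$ rounds. We argue by induction on the rounds.

A hit strand contains a vertex of $U$ or the base of a spoke that has just died. Active strands in different clusters of a layer are vertex-disjoint. So each layer has at most $u$ clusters with a hit strand. Evictions are confined to these clusters and to the at most $z$ clusters in which a port has just died. Every tip of a fresh strand, or of an inherited strand with cap above $1$, is the center of such a cluster, a vertex of $U$, or the base of a spoke that has just died. This gives at most $(J+2)u\le N/2$ tips.

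There are at most $K|U|$ fresh strands, or $Kn$ in the first round of initialization. In both cases this is at most $Nd_{\max}$. With Step 5(c), this shows that $|\Pool|\le8Nd$ whenever Step 5(a) begins. So the round creates $\Ot(N/\Lambda)$ hubs, and their closure has size at most $u/\sqrt\Lambda$.

In particular, there are at most $N$ tips even when hubs are counted. By Lemma~\ref{lem:half}, each Step 5(c) creates $O(\log m)$ layers. Since $u\le m^{O(1)}$, initialization and each batch take $O(\log m/\log\Lambda)$ rounds.
\end{proof}

The point of Step 5(b) is that inherited strands need no hubs when they join the pool. They are already spread out, as the next proof shows.

\begin{lemma}\label{lem:load}
There is $\Lambda'=\Lambda^{O(1)}$ such that in a layer of level $d$, every vertex is interior to at most $\Lambda'd$ members.
\end{lemma}
\begin{proof}
Let $\Lambda_td$ be the bound for layers from the first $t$ rounds. In round $t$, the strands that pass through Step 5(a) contribute at most $\Lambda d$. The inherited strands of cap $d$ come from at most $J$ older layers of level at most $d/\delta$, and each old member gives at most two. Hence we may take $\Lambda_t=\Lambda+2J\delta^{-1}\Lambda_{t-1}$. So $\Lambda_D\le\Lambda\gamma^{O(D)}=\Lambda^{O(1)}$.
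\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dynamic}, Parts 1 and 2]
Consider the deletions in a batch of size $b$. Let $z_t$ count the ports that die in layers from the first $t$ rounds. A body that contains a deleted edge has an endpoint of that edge in its interior. By Lemma~\ref{lem:load} and (I2), a layer of level $d$ from round $t$ has at most $2\Lambda'db+2dz_{t-1}$ core members removed before pruning. Pruning multiplies this by $\gamma^{O(1)}$, and each dying port loses $\Omega(d/L)$ ends. Summing over layers gives $z_t\le\gamma^{O(1)}(\Lambda'b+z_{t-1})$. So $z\le\Lambda^{O(1)}b$. By Lemma~\ref{lem:rounds}, the rounds of the batch have total size $\Lambda^{O(1)}b$. Those of initialization have total size $\Ot(n/k+1)$.

Now consider a round of size $u$. A layer of level $d$ has at most $\Lambda'd|U|+4dz$ hit strands, so its first set $Z$ has size $\Lambda^{O(1)}u$. Since $\|(\tilde A-A)\one_Z\|_2^2\le\delta^2d^2|Z|$, each next set is at most a quarter of the previous one. So the layer evicts $\Lambda^{O(1)}u$ ports and releases $\Lambda^{O(1)}du$ strands.

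It follows that the pool at level $d$ has $\Lambda^{O(1)}du$ strands. Each new layer therefore has $\Lambda^{O(1)}u$ ports, or that many strands if $d=1$. A port accounts for at most $\Lambda+1$ edges of $H$, and $E[T]$ gains at most $3|U|$ edges. Hence the round changes $\Lambda^{O(1)}u$ edges of $H$.

All levels and strand lengths are $m^{o(1)}$, and every step takes $m^{o(1)}$ time per strand or port that it handles. This gives the running times. Every weight in $H$ is a weight of the degree-reduced graph or of an inserted edge, or a weight in $\W$ times a power of two with $O(\log m)$ bits.
\end{proof}

\subsection{Approximation Guarantee}

Fix a moment between batches. Let $\Sp(x)$ be the sum of $wd\,(x_{\rm base}-x_{\rm center})^2$ over live spokes. The spokes contribute $\sigma\Sp(x)$ to $H(x)$. By (I2), summing over all members whose spokes are live,
\begin{equation}\label{eq:tails}
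\sum_\omega w_\omega\sum_{ab\text{ in a tail of }\omega}(x_a-x_b)^2\le2J\delta\,\Sp(x).
\end{equation}
We show that the spokes are too light to change the Schur complement, and that they dominate all other errors.

\begin{lemma}\label{lem:cert}
For an absolute constant $c$, every $x\in\mathbb R^{V(G)}$ extends to the centers so that $\Sp(x)\le2\gamma^c(G-F)(x)$.
\end{lemma}
\begin{proof}
We assign the centers from oldest to newest. For a member $\omega$ of a core, let $y_\omega$ be the value of $x$ at its first vertex. Give the center the minimizing constant $\bar y$ from~\eqref{eq:cheeger}, or any value if the core is empty. Adjacent members intersect, so $|y_\omega-y_{\omega'}|\le\osc_x(\omega)+\osc_x(\omega')$. The degrees are $O(\log m)$, so over the core,
\[
\sum_\omega(y_\omega-\bar y)^2\le\gamma^{O(1)}\sum_\omega\osc_x(\omega)^2 .
\]
A live port has at least $d/2$ ends in the core. For each of them, $|x_{\rm base}-\bar y|\le\osc_x(\omega)+|y_\omega-\bar y|$. Hence $\Sp(x)\le\gamma^{O(1)}\sum_\omega w_\omega\osc_x(\omega)^2$, summed over all cores.

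Core members avoid $F$ and have only live spokes, at most $D$ in each tail. By Cauchy--Schwarz we may split each oscillation among the body and the spokes, losing a factor $2D+1$. Bound the bodies by Theorem~\ref{thm:walks}, Part 3, one layer at a time, using (I3). Bound the spokes by~\eqref{eq:tails}. This gives
\[
\Sp(x)\le\gamma^c\big((G-F)(x)+\delta\Sp(x)\big),
\]
where $c$ does not depend on the choice of $\delta$ or $\sigma$. Since $\gamma^c\delta\le1/2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dynamic}, Part 3]
Let $X$ be the graph with an edge between the tips of each active strand. By (I3),~\eqref{eq:tails} and Cauchy--Schwarz along the tails, every $x$ on $T$ and the centers satisfies $|\sqrt{X(x)}-\sqrt{\W_T(x)}|^2\le\Ot(\delta)\Sp(x)$. Therefore
\begin{equation}\label{eq:move}
|X(x)-\W_T(x)|\le\eta\W_T(x)+\Ot(\delta/\eta)\Sp(x).
\end{equation}

In a layer of level $d>1$, subtract the Laplacian of the active strands from that of the remaining sample. Both are graphs on the non-evicted ports. The difference is a sum of two terms.
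\begin{itemize}
\item The first is the Laplacian of $\tilde A-A$ restricted to these ports. Its off-diagonal part has norm at most $\delta d$. Its diagonal entry at $p$ is $((\tilde A-A)\one)_p-\sum_Z((\tilde A-A)\one_Z)_p$, summed over the $O(D\log m)$ evicted sets. As $p$ was not evicted, each summand is at most $2\delta d$ in absolute value.
\item The second is the Laplacian of the hit strands between these ports. Its degrees are less than $D\delta d$.
\end{itemize}
So the difference has norm $\Ot(\delta d)$. No edge joins two clusters, so in its quadratic form we may subtract from each port the value at its center. Non-evicted ports are live. Summing over layers, replacing $X$ by the samples and the level-$1$ edges changes the energy by at most $\Ot(\delta)\Sp(x)$.

Since $\delta=\sigma/\gamma$, this error and the last term of~\eqref{eq:move} are at most $\eta\sigma\Sp(x)$. Hence
\[
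H\approx_{O(\eta)}\W_T+(E[T]\setminus F)+\sigma\Sp .
\]
By Theorem~\ref{thm:walks}, the first two terms together approximate $\SC(G-F,T)$. Dropping $\sigma\Sp$ gives the lower bound on $\SC(H,T)$. For the upper bound, extend the values on $T$ to minimize $G-F$, and then extend to the centers by Lemma~\ref{lem:cert}. The last term is then at most $(2/\gamma)\SC(G-F,T)(x)$. Finally, take the Schur complement onto the requested terminals.
\end{proof}

\appendix
\section{Deterministic Sampling}\label{sec:sample}

We prove Lemma~\ref{lem:sample} by repeated halving, guided by the signing below. Apart from $m,\Lambda,\gamma,\delta$, the notation here is local.

\begin{lemma}\label{lem:sign}
Given a bipartite multi-graph with at most $m^3$ edges and maximum degree at most $\Lambda$, one can deterministically sign its edges, in $m^{o(1)}$ time per edge, so that the signed biadjacency matrix $B$ has $\|B\|\le\Lambda\gamma^{-\omega(1)}$.
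\end{lemma}
\begin{proof}
Let $s=\lceil\log\log\log m\rceil$. We find signs and a set $R$ of rows, holding at least half the edges, such that $\|B[R,\cdot]\|\le3\Lambda^{1-2^{-O(s)}}$. Repeating on the remaining rows $O(\log m)$ times proves the lemma.

Let $n$ be the number of nonempty rows, and let $q\in[m^{3/s},2m^{3/s}]$ be prime. Identify the rows with distinct polynomials over $\mathbb F_q$ of degree less than $s$. Let $p$ be the least even integer with $\Lambda^p\ge q^{12}$, and put
\[
\rho=\big\lfloor\Lambda^{p/(5s2^{s+3})}\big\rfloor,\qquad\Delta_i=\Lambda^p\rho^i .
\]
For large $m$ we have $p\le\log m$, $\Lambda^2\le\rho\le q^{1/10}$, and $\Delta_s=q^{O(1)}=m^{o(1)}$. We use the following count.
\begin{quote}
$(*)$ For a set $S$ of at most $2^sp$ edges and $a>0$, at most $\Lambda^{p-a/2}$ walks of length $p$ contain at least $a$ distinct edges of $S$.
\end{quote}
Indeed, choose $\lceil a\rceil$ positions and oriented edges of $S$ for them, with at most $2p|S|\le\sqrt\Lambda$ choices each. Every other step then has at most $\Lambda$ choices.

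\emph{Terms.} A term of order $i$ is a walk from a row to a row, made of $2^i$ blocks of length $p$. Its first block is its \emph{head}. It contributes the product of its signs to the entry of an $n\times n$ matrix $M_i$ indexed by its start and its end. The terms of order $0$ are the walks of length $p$ in which at least $3p/4$ edges occur exactly once. Any other walk reuses an edge in at least $p/8$ steps. As in $(*)$, at most $\Lambda^{p-p/16}$ such walks start or end at a given row. Hence
\begin{equation}\label{eq:base}
\|(BB^T)^{p/2}-M_0\|\le\Lambda^{p-p/16}.
\end{equation}
We construct the terms of orders $i\le s$, independently of the signs, so that:
\begin{enumerate}
\item[(a)] Each row and each column of $M_i$ has at most $\Delta_i$ terms.
\item[(b)] A term of order $0$ is the head of at most $\rho^i$ terms of order $i$, and is used as a block in at most $(2\rho)^i$ of them.
\item[(c)] At least $3p/4-ip/(4s)\ge p/2$ edges of the head of a term occur exactly once in the term.
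\item[(d)] The two endpoints of a term agree at distinct points $a_0,\dots,a_{i-1}\in\mathbb F_q$.
\end{enumerate}

Call an entry of $M_i$ \emph{heavy} if it has at least $\Delta_i/q^2$ terms, and set the terms of heavy entries aside. Now let $i<s$. A term $\omega'\ne\omega$ \emph{conflicts} with $\omega$ if it contains at least $p/(4s)$ distinct edges of the head of $\omega$. Then one block of $\omega'$ contains at least $p/(s2^{s+2})$ of these edges. By $(*)$ and (b), at most $2^s\rho^{-5}\Delta_i$ terms conflict with $\omega$.

Given an unused point $a_i$, group the remaining terms into \emph{cells} by their column and by the value of their row at $a_i$. Two distinct rows agree at a random unused point with probability at most $2s/q$. So the expected number of terms in the cell of $\omega$ that conflict with $\omega$ is at most
\[
\Delta_i/q^2+(2s/q)\,2^s\rho^{-5}\Delta_i\le\Delta_i/(q\rho^4).
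\]
Try all points, and choose one for which this bound holds on average over $\omega$. \emph{Discard} the terms with more than $\kappa=\Delta_i/(3q\rho)$ conflicts in their cell. There are at most $3n\Delta_i/\rho^3$ of them.

In each cell the remaining conflict graph has out-degree at most $\kappa$, so we can color it greedily with at most $2\kappa+1$ colors. Divide each color class into \emph{bundles} of size $\rho$, with at most one smaller bundle. A column has at most $\Delta_i/\rho+q(2\kappa+1)\le2\Delta_i/\rho$ bundles. For each ordered pair of distinct terms $\omega,\omega'$ in a bundle, let $\omega$ followed by the reverse of $\omega'$ be a term of order $i+1$. Properties (a)--(d) are preserved. By (d), $M_s$ is diagonal.

\emph{Signs.} The monomial of a term is the set of edges that it uses an odd number of times. By (c), $(*)$ and (b), at most $\Lambda^{-p/4}\Delta_i\le\Delta_i/q^3$ terms of order $i$ have the same monomial. So for uniformly random signs, the quantity
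\[
\Psi=\sum_{i\le s}\Delta_i^{-2}\sum_{(u,v)\text{ heavy}}M_i(u,v)^2
\]
has expectation at most $(s+1)n/q^3$. It is a polynomial with $nm^{o(1)}$ monomials. The method of conditional expectations finds signs meeting this bound.

Let $R$ be the set of rows in which, for every $i$, both the number of discarded terms and the sum of absolute values of heavy entries are at most $\Delta_i/\rho$. A row has at most $q^2$ heavy entries. By Cauchy--Schwarz and Markov's inequality, at most $(s+1)n(3/\rho^2+\rho^2/q)\le n/\rho$ rows lie outside $R$. They hold at most $\Lambda n/\rho\le n/2$ edges, which is at most half of all edges.

\emph{The norm.} Let $y_i=\|M_i[R,\cdot]\|/\Delta_i$. On the rows $R$, the heavy and discarded terms form a matrix with absolute row sums at most $2\Delta_i/\rho$ and absolute column sums at most $\Delta_i$. Its norm is at most $\sqrt{2/\rho}\,\Delta_i$. In particular $y_s\le\sqrt{2/\rho}+q^{-2}$.

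For $i<s$, let $M'$ be the matrix of bundled terms, and let $x$ be supported on $R$. Cauchy--Schwarz over the bundles of each column gives
\[
\|x^TM'\|^2\le\frac{2\Delta_i}{\rho}\big(x^TM_{i+1}x+\Delta_i\|x\|^2\big).
\]
Hence $y_i\le\sqrt{2/\rho}+\sqrt{2y_{i+1}+2/\rho}$. By downward induction, $y_i\le8\rho^{-1/2^{s-i+1}}$. For a unit vector $x$ supported on $R$, Jensen's inequality and~\eqref{eq:base} now give
\[
\|B^Tx\|^p\le x^T(BB^T)^{p/2}x\le9\Lambda^p\rho^{-1/2^{s+1}} .
\]
Taking $p$-th roots gives the claimed bound on $\|B[R,\cdot]\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Suppose the current graph has degrees at most $d'$, where $d'>\Lambda$. Orient its edges arbitrarily, and view it as a bipartite graph from sources to targets. Split each vertex into at most $\lceil d'/\Lambda\rceil$ copies of degree at most $\Lambda$, apply Lemma~\ref{lem:sign}, and merge the copies. The resulting signed matrix $B$ has norm $d'\gamma^{-\omega(1)}$.

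Negating rows or columns of $B$ preserves its norm. Every column has Euclidean length at most $\|B\|$. So Hoeffding's bound and conditional expectations give row negations after which all column sums are $O(\sqrt{\log m})\|B\|$ in absolute value. Column negations then do the same for the row sums, without changing the absolute column sums. Thus $B+B^T$ has norm and row sums at most $\xi d'$ in absolute value, where $\xi=\gamma^{-\omega(1)}$.

Keep the positive edges and double their weight. This changes the adjacency matrix by $B+B^T$ times the old weight, and the degree bound becomes $(1+\xi)d'/2$. Starting from $d'=2d$, after $O(\log m)$ steps the degrees are at most $\Lambda$. The common weight times $d'$ stays below $4d$. So both errors total $O(\xi d\log m)\le\delta d$.
\end{proof}

\end{document}
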